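# An Asymptotically Exact Rate–Reliability Law for Deterministic Distributed Remote Inference With Overhearing Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal methods for sensor networks control the false negative rate (FNR) and the communication load on every input sequence. This paper asks how informative a deterministic decision with such guarantees can be. We study online multi-label classification with $K$ sensors that share a capacity of $C$ bits per label, overhear one another, and learn the true labels after each decision. The data are arbitrary, except that one unknown sensor has average FNR at most $n$ and average false positive rate (FPR) at most $p$, for known $n$ and $p$. Over all deterministic protocols and codes, the minimax sum of FNR and FPR is asymptotically $\min\{1,D\}$, where $D=2npK/(C\ln 2)$. The horizon and the number of labels grow first; then $n,p\to0$ and $C\to\infty$, with $D$ tending to a positive limit. In this regime, under an FNR constraint $\alpha$ above that limit, the optimal FPR lies between $(1-\alpha)D$ and $D$. Protocols that forward entire local decisions do no better than chance in the same regime. The optimal protocol uses block codes that are not computationally efficient.

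## I. Introduction

### A. Reliable Remote Inference

Consider a network of cameras in which each camera segments its own view of a scene and a server forms a global mask. Zhu *et al.* [1] posed the problem of minimizing the server's FPR under long-term constraints on FNR and channel capacity, with no statistical model for the scene or the sensors. Their protocol, communication-constrained distributed conformal risk control (CD-CRC), adapts local thresholds, voting weights and a global threshold. It meets both constraints deterministically.

The objective is less well understood. The FPR bound in [1] refers to the best sensor at the thresholds chosen by the protocol itself. It does not say how much capacity a given accuracy requires, and it has no converse. Since the all-ones mask meets both constraints for free, this is the question that decides whether the guarantees are useful.

### B. A Rate–Reliability Law

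Suppose that one of the $K$ sensors has average FNR at most $n$ and average FPR at most $p$. A deterministic protocol cannot hide whom it listens to, so the worst-case sequence corrupts exactly those sensors. As a result, a protocol that forwards entire masks needs a capacity above $K\min\{n,p\}$ merely to beat chance.

We show that coding reduces this requirement to the order of $Knp$, and we find the constant. For sensors that overhear one another and receive label feedback, in the limit of long horizons, many labels, small $n$ and $p$, and large $C$, the best deterministic guarantee is

$$
\mathrm{FNR}+\mathrm{FPR}=\min\{1,D\},\qquad D=\frac{2npK}{C\ln 2}. \tag{1}
$$

The product $np$ has a simple origin. A weak binary channel with log-likelihood ratios $-a$ and $b$ carries information proportional to $ab$. A label missed by a sensor can shift the resulting evidence by at most $a$, and a false alarm by at most $b$. Each sensor simulates such a channel deterministically, and pays only for the part of its output that earlier messages fail to predict.

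### C. Related Work

*Online conformal methods:* Deterministic long-term coverage was introduced in [2] and extended to general risks in [3]. Weighted voting over prediction sets was analyzed in [4], and [1] added the capacity constraint. These works analyze particular protocols and give no converse over communication schemes.

*Prediction with expert advice:* Our weight updates are the standard exponential ones [5], [6]. Work on distributed experts [7], [8] counts the bits that randomized algorithms need in order to learn the experts' losses. Here the losses are cheap to report, and the predictions are expensive. The closest result on the cost of determinism is [9], which shows that cycling through pools of experts is nearly optimal under a memory constraint with one-bit predictions. With long predictions and a communication constraint, we find that the analogous polling strategy is far from optimal.

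*Remote source coding:* The CEO problem [10] and its version with serial side information [11] assume known memoryless sources. Byzantine sensors were studied in [12], and jammed remote sources in [13]. Both retain a stochastic source. In our setting the target and all observations are individual sequences.

*Tools:* We use type covering [14] to simulate channels in the empirical sense of [15], an asymmetric form of randomized response [16], and vertex rounding as in [17]. The code for small targets is motivated by the representation of logarithmic loss as a mixture of cost-weighted errors [18]. The converse applies Marton's sequential coupling [19] to the product sets defined by a transcript.

### D. Contributions and Organization

- We introduce sequential coded fusion (SCF), a deterministic protocol whose load and error are bounded on every sequence in terms of the best sensor in hindsight. The bound requires small $n$ and $p$, large $C$, and many labels. It places no restriction on the size of the target.
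- We prove a matching converse for all deterministic interactive protocols, which include CD-CRC.
- In the regime described above, we obtain (1) and determine the optimal FPR under an FNR constraint $\alpha>D$ to within a factor $1-\alpha$.

Sec. II defines the problem, and Sec. III discusses two benchmarks. Sec. IV constructs SCF, Sec. V states the guarantees, and Sec. VI lists open problems. The main proofs are in the Appendix. The paper is theoretical and reports no experiments.

## II. System Model and Problem Definition

### A. Setting

At time $t$ there is a target $Y^t\in\{0,1\}^L$, which is neither all zeros nor all ones. Sensor $k$ holds a mask $U_k^t\in\{0,1\}^L$, obtained for instance by thresholding its scores with any local rule. No relation among these vectors is assumed.

The sensors write bits on a noiseless channel that everyone hears. In a *deterministic protocol*, the public history determines who speaks next and when the round ends. Each bit is a function of that history and of the speaker's mask. The server then outputs $V^t\in\{0,1\}^L$ as a function of the history, and $Y^t$ is revealed to all parties. The load $B^t$ is the number of bits in round $t$ divided by $L$.

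This model allows overhearing, which CD-CRC does not use. Equivalently, the server may relay the messages on the downlink, which is not charged in [1]. The converse holds even if all past masks are also made public.

Write $\langle x\rangle=L^{-1}\sum_l x_l$, and take products of vectors entrywise. The global FNR and FPR are

$$
N^t=\frac{\langle Y^t(1-V^t)\rangle}{\langle Y^t\rangle},\qquad P^t=\frac{\langle(1-Y^t)V^t\rangle}{\langle 1-Y^t\rangle}.
$$

The local rates $N_k^t$ and $P_k^t$ are defined with $U_k^t$ in place of $V^t$. A bar denotes an average over $t=1,\dots,T$.

### B. Design Problem

A protocol for horizon $T$ is *admissible* if $\bar B\le C$ on every sequence. A sequence is *informative* if $\bar N_k\le n$ and $\bar P_k\le p$ for some $k$. The protocol knows $n,p>0$, but not $k$. We study two minimax values.

- $\mathcal E$ is the smallest worst-case value of $\bar N+\bar P$ over informative sequences, among admissible protocols.
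- $\Phi(\alpha)$, for $\alpha\in(0,1)$, is the smallest worst-case value of $\bar P$ over informative sequences, among admissible protocols that have $\bar N\le\alpha$ on *every* sequence.

The second is the minimax form of the design problem in [1]. In both, we let $T\to\infty$ and then $L\to\infty$. Every statement below holds for the upper and for the lower limits.

## III. Benchmarks

A *polling* protocol adaptively selects sensors and reads their entire masks, at a cost of one bit per label each.

**Proposition 1.** *If $C\le K\min\{n,p\}$, every admissible deterministic polling protocol has an informative sequence with $\bar N+\bar P\ge1$.*

*Proof:* Give every polled sensor the all-zero mask. Draw $Y^t$ uniformly among the masks with $\lfloor L/2\rfloor$ ones, and give it to all other sensors. Then $V^t$ does not depend on $Y^t$, so $N^t+P^t$ has mean one. Some sensor is polled in at most a fraction $C/K$ of the rounds, and it is correct in all other rounds. ∎

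The same argument applies to CD-CRC, up to its vanishing capacity slack. With binary scores, a nonpositive local threshold silences a sensor, while a positive one amounts to a poll.

With randomization the problem is easy. Polling one sensor drawn from exponential weights gives an expected error sum of $n+p+o(1)$ with about one bit per label, for any $K$. Thus (1) measures the cost of requiring a deterministic guarantee.

## IV. Sequential Coded Fusion

We first describe one round and omit the index $t$. We regard vectors as random variables by drawing a label uniformly, and we measure information in nats. Set $R=B\ln2$, $y=\langle Y\rangle$ and $u_k=\langle U_k\rangle$.

### A. Deterministic Channel Simulation

**Lemma 1.** *Let $X$ be a public vector and $W(z|u,x)$ a public channel, with alphabets of bounded size. A sensor holding $U$ can deterministically describe a vector $Z$ using $L\,I(U;Z|X)+O(\log L)$ nats, with the following property. For each $(x,u,z)$, the number of labels with these values differs by less than one from $W(z|u,x)$ times the number of labels with values $(x,u)$.*

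*Proof:* See Appendix A.

We say that the sensor *simulates* $W$. The context $X$ always consists of the outputs simulated earlier in the round.

### B. Prices and Sensor Weights

The inputs of a round are a small accuracy parameter $\epsilon$, a probability vector $\beta$ over the sensors, and prices $\sigma,\tau>0$ for FNR and FPR. Put $G=K\sigma\tau/2$ and $M=\epsilon^{-5}$.

Give sensor $k$ the weight $w_k=K\beta_k$. Discard the sensors with $w_k<\epsilon$, and split each sensor with $w_k>1/\epsilon$ into $\lceil\epsilon w_k\rceil$ copies that share its weight equally. Then delete sensors one at a time until the squared weights sum to at most $K$. Index the remaining *virtual sensors* by $i$, and set

$$
\sigma_i=w_i\sigma,\qquad \tau_i=w_i\tau,\qquad G_i=\sigma_i\tau_i/2 .
$$

Each virtual sensor announces $u_i$. Let $\hat y$ be one of these values that is a median. The value of $\hat y$ selects the code.

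### C. Targets of Intermediate Size

Suppose that $M\sigma\le\hat y\le1-M\tau$, and put $s=\hat y(1-\hat y)$. The set $\mathcal S$ of speakers consists of the sensors with $|u_i-\hat y|\le2\epsilon s$. In turn, each speaker simulates the binary-output channel $W_i$ whose log-likelihood ratio $\ln\frac{W_i(z|1)}{W_i(z|0)}$ takes the values

$$
-a_i=-\frac{\sigma_i}{\hat y}\qquad\text{and}\qquad b_i=\frac{\tau_i}{1-\hat y}.
$$

Define

$$
\psi_i(r)=\ln\sum_z W_i(z|0)^{1-r}W_i(z|1)^r,\qquad G_{\mathcal S}=-\sum_{i\in\mathcal S}\psi_i(\hat y),
$$

and put $g_1=G_{\mathcal S}/\hat y$ and $g_0=G_{\mathcal S}/(1-\hat y)$. For a label with outputs $z=(z_i)_{i\in\mathcal S}$, let $\Pi_x(z)=\prod_iW_i(z_i|x)$. Its soft decision is the weighted vote

$$
v(z)=\operatorname{clip}_{[0,1]}\frac{\ln(\Pi_1(z)/\Pi_0(z))+g_1}{g_0+g_1}. \tag{2}
$$

To round $v$, split the labels into $O(\sqrt L)$ blocks of size at most $\sqrt L$, on each of which $v$ is constant. Each speaker reports its number of ones in each block, which costs $o(L)$ bits. Consider the polytope of block-constant vectors $x\in[0,1]^L$ with $\langle x\rangle=\langle v\rangle$ and $\langle xU_i\rangle=\langle vU_i\rangle$ for all $i\in\mathcal S$. It contains $v$, and each vertex has at most $|\mathcal S|+1$ fractional blocks. The server obtains $V$ by rounding a vertex down. Hence, as $L\to\infty$,

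$$
\langle V-v\rangle=o(1),\qquad\langle(V-v)U_i\rangle=o(1)\quad(i\in\mathcal S). \tag{3}
$$

### D. Very Small or Very Large Targets

Suppose that $\hat y<M\sigma$. The target may now be much smaller than the sensors' false alarms, and may even be a single label. Its size, which normalizes the FNR, cannot be estimated. The code therefore places marks of several reliability levels on labels that appear to be background.

The speakers $\mathcal S$ are the sensors with $u_i\le3M\sigma$. Initially all labels are *active*. Let $A_i$ be the active set when speaker $i$ starts. The speaker announces $h_i=\langle U_i\mathbf 1_{A_i}\rangle$, which fixes numbers $\theta_i\in[0,1]$ and $\tilde y_i\ge0$ such that

$$
h_i=\theta_i(\tilde y_i+\sigma_i/2),\qquad u_i-h_i=(1-\theta_i)\tilde y_i. \tag{4}
$$

To see that they exist, put $\tilde y_i=u_i-\theta_i\sigma_i/2$ and apply the intermediate value theorem on $0\le\theta_i\le\min\{1,2u_i/\sigma_i\}$.

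Let $\Lambda_i=\tilde y_i/\sigma_i+1/2$. Let $\kappa_i$ be the measure on $[0,1]$ with an atom $|\Lambda_i-1|$ at $(1-1/\Lambda_i)_+$ and density $2\Lambda_i$ to the right of that point. Its mass is $1+\Lambda_i\le\bar\kappa:=3M/\epsilon+2$, and

$$
\int(r-\rho)_+\,\kappa_i(d\rho)=r\,(1-\Lambda_i+\Lambda_ir)_+,\qquad 0\le r\le1. \tag{5}
$$

Put $\Delta=\epsilon^3\sigma/\bar\kappa$ and $J=\lceil3M\sigma/\Delta\rceil$. Note that $J$ depends only on $\epsilon$. Assign $\rho$ to the bin $\lceil\rho h_i/\Delta\rceil\in\{0,\dots,J\}$. Speaker $i$ simulates the channel that gives an active label the mark $j$ with probability

$$
\pi_{ij}=\tau_i\,\kappa_i(\text{bin }j)\ \text{ if }U_{i,l}=0,\qquad
\pi'_{ij}=\tau_i\int_{\text{bin }j}\rho\,\kappa_i(d\rho)\ \text{ if }U_{i,l}=1 .
$$

Unmarked and inactive labels have output $\infty$. After speaker $i$, the *deficit* of label $l$ in bin $j$ is

$$
\sum_{i'\le i}\sigma_{i'}\mathbf 1\{l\in A_{i'}\}\big(\pi_{i'j}-\mathbf 1\{Z_{i',l}=j\}\big). \tag{6}
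$$

A label becomes permanently inactive once one of its deficits exceeds $\Theta=\epsilon G/(J+1)$. The output $V$ is the indicator of the labels that are inactive at the end.

If $\hat y>1-M\tau$, the same code is applied to the complemented masks, with $\sigma$ and $\tau$ exchanged, and its output is complemented.

### E. Weight and Price Updates

At the start of each round, the sensors report their error counts from the previous round, using $O(K\log L)$ bits. SCF runs two instances of exponential weights.

The first produces $\beta^t$ from the losses

$$
e_k^t=\frac{N_k^t}{2n}+\frac{P_k^t}{2p}.
$$

The second produces weights $(\zeta^t,1-\zeta^t)$ from the two gains $B^t/C$ and $(N^t+P^t)/D$, with $D$ as in (1). Round $t$ then uses $\beta^t$ and the prices

$$
\sigma^t=\frac{2\gamma^tp}{D},\qquad\tau^t=\frac{2\gamma^tn}{D},\qquad\gamma^t=\operatorname{clip}_{[1/2,2]}\sqrt{\frac{1-\zeta^t}{\zeta^t}}. \tag{7}
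$$

With learning rates proportional to $t^{-1/2}$, both instances have regret $O(\sqrt T)$ for every $T$ and every bounded sequence [6, Theorem 2.3].

## V. Theoretical Analysis

### A. Achievability

The main step is an inequality that holds in every round. It charges both the bits sent and the errors made to the errors of the sensors.

**Proposition 2.** *For every $\epsilon>0$ there are $\delta>0$ and $G_0$ with the following property. Suppose that $\sigma,\tau\le\delta$, that $G=K\sigma\tau/2\ge G_0$, and that $L$ is sufficiently large. Then, for every $\beta$, the round of Sec. IV with a suitable accuracy parameter satisfies $R=O(G)$ and*

$$
R+G\,(N+P)\le(1+\epsilon)K\sum_k\beta_k(\sigma N_k+\tau P_k)+\epsilon G \tag{8}
$$

*for all masks and targets. The threshold on $L$ is uniform in $\beta$, and in $(\sigma,\tau)$ over compact sets of positive prices.*

*Proof:* See Appendix B.

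**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $\delta_0>0$ and $C_0$ such that the following holds whenever $n,p\le\delta_0$, $C\ge C_0$, $\epsilon\le D\le1/\epsilon$, and $L$ is sufficiently large. For every $T$ and every sequence, SCF satisfies*

$$
\max\Big\{\frac{\bar B}{C},\frac{\bar N+\bar P}{D}\Big\}\le(1+\epsilon)\min_k\Big(\frac{\bar N_k}{2n}+\frac{\bar P_k}{2p}\Big)+\epsilon+O(T^{-1/2}). \tag{9}
$$

*The constant in the last term does not depend on $T$ or on the sequence.*

*Proof:* See Appendix C.

### B. Converse

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $\delta_0>0$ such that the following holds whenever $n,p\le\delta_0$ and $D\ge\epsilon$. For all sufficiently large $L$, and then all sufficiently large $T$, every admissible deterministic protocol has an informative sequence on which*

$$
\bar N\ge\min\{1,D\}\,(1-\bar P)-\epsilon. \tag{10}
$$

*It also has an informative sequence on which (10) holds with $\bar N$ and $\bar P$ exchanged.*

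*Proof:* See Appendix D.

The converse does not require large $C$. It allows any amount of interaction and any allocation of bits across sensors and rounds.

### C. The Minimax Limit

**Theorem 3.** *Let $(K,C,n,p)$ vary so that $n,p\to0$, $C\to\infty$, and $D\to d\in(0,\infty)$. Then*

$$
\mathcal E\to\min\{1,d\}.
$$

*Moreover, for fixed $\alpha\in(0,1)$:*

1. *If $d<\alpha$, then $(1-\alpha)d\le\liminf\Phi(\alpha)\le\limsup\Phi(\alpha)\le d$.*
2. *If $\alpha<d<1$, then $\liminf\Phi(\alpha)\ge1-\alpha/d$.*
3. *If $d\ge1$, then $\Phi(\alpha)\to1-\alpha$.*

*Proof:* See Appendix E.

Thus $2npK/\ln2$ is the capacity threshold below which no deterministic protocol improves on ignoring the sensors. Above it, the optimal error is inversely proportional to $C$. Once $\alpha$ exceeds $d$, relaxing the FNR constraint reduces the FPR below $d$ by at most the factor $1-\alpha$.

In this regime $C=\Theta(Knp)=o(K\min\{n,p\})$. By Proposition 1, polling is therefore at chance level for every $d$, while SCF attains an error sum of $d$ for every $d<1$.

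## VI. Conclusions

For overhearing sensors with label feedback, we have found the asymptotic minimax error of deterministic distributed multi-label inference, including its constant. It depends on the best sensor only through the product of its two error rates.

Several questions remain. The bounds on $\Phi(\alpha)$ differ by a factor $1-\alpha$ for $d<\alpha$, and we have no matching upper bound for $\alpha<d<1$. The sharp limit for fixed $C$, or without overhearing, is not determined here. Finally, Lemma 1 needs long blocks and exhaustive search, so efficient codes that approach (1) are still to be found.

## Appendix

### A. Proof of Lemma 1

For each $(x,u)$, round the desired counts up or down while preserving their sum. The sensor announces the resulting joint counts with $O(\log L)$ bits.

Consider all vectors $Z$ with the announced $(x,z)$-counts. By the standard bounds on the sizes of type classes [14, Ch. 2], a fraction at least $e^{-LI(U;Z|X)-O(\log L)}$ of them has the announced joint counts with any given compatible $U$. There are at most $2^L$ masks. By a union bound, a random list of $e^{LI(U;Z|X)+O(\log L)}$ such vectors contains a match for every compatible mask with positive probability. Fix such a list for each context and each table of counts. The sensor sends the index of a match. ∎

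By uniform continuity of entropy, computing the mutual information before or after rounding the counts changes it by $o(1)$.

### B. Proof of Proposition 2

We take $\epsilon$ small, then $\delta$ small and $G_0$ large in terms of $\epsilon$, and finally $L$ large. Constants in $O(\cdot)$ are absolute, those in $O_\epsilon(\cdot)$ depend only on $\epsilon$, and $o(1)$ refers to $L\to\infty$.

#### 1) Reduction to virtual sensors

All virtual weights lie in $[\epsilon,1/\epsilon]$. Before the deletion step there are at most $(1+\epsilon)K$ virtual sensors, of total weight at least $(1-\epsilon)K$. By Cauchy–Schwarz, $\sum_iw_i^2\ge(1-3\epsilon)K$. Since $K$ is large, each $w_i^2$ is at most $\epsilon K$, so this bound survives the deletions. Hence

$$
(1-3\epsilon)G\le\sum_iG_i\le G .
$$

There are at least $\epsilon^2K/2$ virtual sensors, so any half of them has total weight at least $\epsilon^3K/4$.

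Put $c_i=\sigma_iN_i+\tau_iP_i$. Since $N+P\le2$, it suffices to prove that $R=O(G)$ and

$$
R+(N+P)\sum_iG_i\le(1+O(\epsilon))\sum_ic_i+O(\epsilon)G, \tag{11}
$$

and then to rescale $\epsilon$. Write $F_i^-=\langle Y(1-U_i)\rangle$ and $F_i^+=\langle(1-Y)U_i\rangle$. Comparing the sizes of the masks gives

$$
c_i\ge\sigma_i\frac{(y-u_i)_+}{y}+\tau_i\frac{(u_i-y)_+}{1-y}. \tag{12}
$$

We also use the following standard bound. The quantity $I(U;Z|X)$ is at most the average divergence of $W(\cdot|U,X)$ from any distribution that depends only on $X$.

#### 2) Targets of intermediate size

*The channels.* Here $a_i,b_i\le\epsilon$ and $a_ib_is=2G_i$. Under $W_i(\cdot|0)$, the log-likelihood ratio equals $b_i$ with probability

$$
\frac{1-e^{-a_i}}{e^{b_i}-e^{-a_i}}=(1+O(\epsilon))\frac{a_i}{a_i+b_i},
$$

and it equals $-a_i$ with probability $(1+O(\epsilon))\,b_i/(a_i+b_i)$. Exponential tilting by $r\in[0,1]$ changes both probabilities by factors $1+O(\epsilon)$. Since $\psi_i''(r)$ is the tilted variance, $\psi_i''=(1+O(\epsilon))a_ib_i$ on $[0,1]$. As $\psi_i(0)=\psi_i(1)=0$, it follows that

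$$
-\psi_i(\hat y)=(1+O(\epsilon))\,G_i. \tag{13}
$$

The divergences between the two rows of $W_i$ are $\psi_i'(1)$ and $-\psi_i'(0)$, and both are $O(a_ib_i)$. Speaker $i$ therefore uses $O(a_ib_i\min\{u_i,1-u_i\})+o(1)=O(G_i)+o(1)$ nats per label. Hence $R=O(G)$.

*The load pays for the soft decision.* The function $\Pi_*=e^{G_{\mathcal S}}\Pi_0^{1-\hat y}\Pi_1^{\hat y}$ is a probability distribution. So is $Q=(\Pi_0+\Pi_1+\Pi_*)/3$. For every $z$,

$$
\max\{\Pi_1e^{g_1(1-v)},\ \Pi_0e^{g_0v}\}\le3Q. \tag{14}
$$

Indeed, if (2) is not clipped, both terms equal $\Pi_*$. If it is clipped at $1$ or at $0$, the maximum is $\Pi_1$ or $\Pi_0$, respectively.

By Lemma 1 and the chain rule,

$$
R=H(Z)+\sum_{i\in\mathcal S}\langle\ln W_i(Z_i|U_i)\rangle+o(1),
$$

where $Z=(Z_i)_{i\in\mathcal S}$. We have $H(Z)\le-\langle\ln Q(Z)\rangle$. At every label we also have

$$
\ln W_i(Z_i|U_i)\le\ln W_i(Z_i|Y)+a_iY(1-U_i)+b_i(1-Y)U_i .
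$$

Combining these facts with (14) gives

$$
R+G_{\mathcal S}\,\mathcal L(v)\le\sum_{i\in\mathcal S}(a_iF_i^-+b_iF_i^+)+\ln3+o(1), \tag{15}
$$

where

$$
\mathcal L(x)=\frac{\langle Y(1-x)\rangle}{\hat y}+\frac{\langle(1-Y)x\rangle}{1-\hat y}=\frac y{\hat y}+\frac{\langle x(\hat y-Y)\rangle}{s}.
$$

*Rounding.* Write $\hat y-Y=(\hat y-U_i)+(U_i-Y)$. By (3), for every $i\in\mathcal S$,

$$
\mathcal L(V)-\mathcal L(v)\le(F_i^-+F_i^+)/s+o(1).
$$

Multiply by $-\psi_i(\hat y)\le a_ib_is$ and sum over $i$. Since $a_i,b_i\le\epsilon$, inequality (15) holds with $V$ in place of $v$ after its sum is multiplied by $1+\epsilon$.

*The case $|y-\hat y|\le\epsilon s$.* Here $a_iF_i^-+b_iF_i^+\le(1+\epsilon)c_i$ and $\mathcal L(V)\ge(1-\epsilon)(N+P)$. With (13) and $\ln 3\le\epsilon G$, this proves (11) with both sums restricted to $\mathcal S$. A sensor outside $\mathcal S$ has $|u_i-y|>\epsilon s$. By (12),

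$$
c_i\ge\tfrac\epsilon2\min\{\sigma_i(1-\hat y),\tau_i\hat y\}\ge\tfrac\epsilon2w_iM\sigma\tau\ge2G_i .
$$

Adding these inequalities gives (11).

*The case $|y-\hat y|>\epsilon s$.* Suppose that $y>\hat y$; the other case is symmetric. At least half of the sensors have $u_i\le\hat y$, and for them

$$
\frac{y-u_i}{y}\ge\frac{\epsilon(1-\hat y)}2\ge\frac{\epsilon M\tau}2 .
$$

By (12), $\sum_ic_i\ge\epsilon^4MG/4=G/(4\epsilon)$. This exceeds $R+2G$ for small $\epsilon$, so (11) holds.

#### 3) Small targets

The case of large targets follows by complementation. We choose $\delta$ so that $\sigma_i\le1$ and $\tau_i\bar\kappa\le1/2$, and $G_0$ so that $\Theta\ge1$.

*The load.* By data processing and $\ln(1+x)\le x$, the divergence of the row $U=1$ from the row $U=0$ of speaker $i$'s channel is at most

$$
\tau_i\int(\rho\ln\rho+1-\rho)\,\kappa_i(d\rho)+2(\tau_i\bar\kappa)^2 .
$$

Now $\rho\ln\rho+1-\rho=\int_0^1(r-\rho)_+\,dr/r$. By (5), the integral above equals $\int_0^1(1-\Lambda_i+\Lambda_ir)_+\,dr$, which is at most $1/(2\Lambda_i)$. Multiply by $h_i=\theta_i\sigma_i\Lambda_i$ and use $\theta_i\sigma_i/2=u_i-\tilde y_i$. For small $\delta$, this gives

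$$
R\le\sum_{i\in\mathcal S}\tau_i(u_i-\tilde y_i)+\epsilon G+o(1). \tag{16}
$$

Each summand equals $\theta_iG_i$, so $R=O(G)$.

*Few labels become inactive.* Fix $j$. Under a uniformly drawn label, decompose the deficit (6) into a martingale and a predictable part with respect to the successive outputs. By Lemma 1, the $i$th predictable increment has mean absolute value at most $\sigma_ih_i\pi_{ij}+o(1)$. The $i$th martingale increment has second moment at most $\sigma_i^2\pi_{ij}+o(1)$. Both bounds sum over $i$ to $O_\epsilon(\sigma G)+o(1)$.

Apply Markov's inequality to the predictable part and Doob's inequality to the martingale, and take a union bound over $j$. Since $\Theta=\epsilon G/(J+1)$ and $G\ge1$, we obtain

$$
\langle V\rangle\le O_\epsilon(\sigma)+o(1)\le\epsilon .
$$

*Simple cases.* If $y>2M\sigma$, at least half of the sensors have $N_i\ge1/2$. Then $\sum_ic_i\ge\epsilon^3G/(4\tau)\ge R+2G$, and (11) holds.

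From now on assume that $y\le2M\sigma\le1/2$, so that $P\le2\epsilon$. A sensor outside $\mathcal S$ has $c_i\ge\tau_iM\sigma\ge2G_i$ by (12). It remains to prove (11) with both sums restricted to $\mathcal S$. All sums below are over $\mathcal S$.

*Marks on the target certify missed labels.* Let $m_i=\langle Y\mathbf 1_{A_i}\rangle$. This sequence is nonincreasing, and $N\le m_i/y$. Define

$$
j_i=\begin{cases}\lfloor m_i/\Delta\rfloor,&y\ge\epsilon^2\sigma,\\0,&y<\epsilon^2\sigma,\end{cases}
\qquad
\Gamma_i=\int_{\rho h_i\le j_i\Delta}(m_i-\rho h_i)\,\kappa_i(d\rho).
$$

Clearly $F_i^-\ge\langle(Y-U_i)\mathbf 1\{Z_i\le j_i\}\rangle$. For each $j$, the speakers with $j_i\ge j$ form an initial segment, and no deficit ever exceeds $2\Theta$. Therefore

$$
\sum_i\sigma_i\langle Y\mathbf 1\{Z_i\le j_i\}\rangle\ge\sum_i\sigma_im_i\sum_{j\le j_i}\pi_{ij}-2\epsilon Gy .
$$

By Lemma 1, $\langle U_i\mathbf 1\{Z_i\le j_i\}\rangle=h_i\sum_{j\le j_i}\pi'_{ij}+o(1)$. If $j_i=0$, both the left side and the main term are exactly zero. An error term thus arises only when $y\ge\epsilon^2\sigma$, and dividing by $y$ gives

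$$
\sum_i\sigma_iN_i\ge\sum_i\sigma_i\tau_i\,\Gamma_i/y-2\epsilon G-o(1). \tag{17}
$$

*A scalar inequality.* We claim that

$$
\frac{\sigma_i\Gamma_i}{y}+\tilde y_i-y\ge\frac{\sigma_im_i}{2y}-\epsilon\sigma_i-(2y+\sigma_i)N_i. \tag{18}
$$

Suppose first that $y<\epsilon^2\sigma$, so that $y<\epsilon\sigma_i$. The atom of $\kappa_i$ at zero, which has mass $(1-\Lambda_i)_+$, gives $\sigma_i\Gamma_i\ge m_i(\sigma_i/2-\tilde y_i)_+$. Since $m_i\le y$, (18) follows.

Now suppose that $y\ge\epsilon^2\sigma$. Put

$$
m'=\min\{m_i,h_i\},\qquad y'=m'+\min\{y-m_i,\ u_i-h_i\}.
$$

Counting missed labels inside and outside $A_i$ shows that $0\le m_i-m'\le y-y'\le yN_i$. We next show that

$$
\sigma_i\int(m'-\rho h_i)_+\,\kappa_i(d\rho)\ge\frac{\sigma_im'}2+y'(y'-\tilde y_i). \tag{19}
$$

If $h_i=0$, then $m'=0$ and $y'\le u_i=\tilde y_i$, so the right side is nonpositive. Otherwise, (5) with $r=m'/h_i$ shows that the left side is at least $m'(\sigma_i/2-\tilde y_i)+m'^2/\theta_i$. It thus suffices to prove

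$$
m'^2/\theta_i+(y'-m')\tilde y_i\ge y'^2 .
$$

By (4), $0\le y'-m'\le(1-\theta_i)\tilde y_i$. If $\theta_i=1$, then $y'=m'$ and equality holds. If $\theta_i<1$, the left side is at least $m'^2/\theta_i+(y'-m')^2/(1-\theta_i)$, which is at least $y'^2$ by Cauchy–Schwarz. This proves (19).

The quantity $\Gamma_i$ is at least the integral in (19) minus $\Delta\bar\kappa$, and $\Delta\bar\kappa\le\epsilon y$. Divide (19) by $y$, and use

$$
\frac{m'}y\ge\frac{m_i}y-N_i,\qquad\frac{y'(y'-\tilde y_i)}y\ge y-2yN_i-\tilde y_i .
$$

This proves (18).

*Conclusion.* For small $\delta$ we have $\tau_i(2y+\sigma_i)\le\epsilon\sigma_i$. Multiply (18) by $\tau_i$ and substitute in (17) to obtain

$$
(1+\epsilon)\sum_i\sigma_iN_i\ge N\sum_iG_i-\sum_i\tau_i(\tilde y_i-y)-O(\epsilon)G .
$$

Add the inequalities $\tau_iP_i\ge\tau_i(u_i-y)$. The resulting sum $\sum_i\tau_i(u_i-\tilde y_i)$ is at least $R-O(\epsilon)G$ by (16). Since $P\le2\epsilon$, (11) follows. ∎

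### C. Proof of Theorem 1

The prices (7) are at most $4\delta_0/\epsilon$, and they give $G=(\gamma^t)^2C\ln2/D\ge\epsilon C_0\ln2/4$. For suitable $\delta_0$ and $C_0$, Proposition 2 therefore applies with accuracy $\epsilon'=\epsilon^2/2$. Divide (8) by $C\ln2$ and drop the index $t$:

$$
\frac BC+\gamma^2\frac{N+P}D\le2\gamma(1+\epsilon')\sum_k\beta_ke_k+\frac{\epsilon'\gamma^2}D+o(1).
$$

The term $o(1)$ accounts for the reports of error counts.

Let $\mu=\max\{\zeta,(1-\zeta)/\gamma^2\}$. Then $2\gamma\mu$ equals $2\sqrt{\zeta(1-\zeta)}$ if $\gamma$ is not clipped, $1-\zeta$ if it is clipped at $2$, and $\zeta$ if it is clipped at $1/2$. Thus $2\gamma\mu\le1$, and also $\gamma^2\mu\le1$. Multiplying by $\mu$ gives, for large $L$,

$$
\zeta\frac BC+(1-\zeta)\frac{N+P}D\le(1+\epsilon)\sum_k\beta_ke_k+\epsilon .
$$

Average over $t$. All gains and losses are bounded independently of $T$. The regret bound for $\zeta^t$ applied to the left side, and the one for $\beta^t$ applied to the right side, yield (9). ∎

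### D. Proof of Theorem 2

We construct a random sequence adapted to the protocol and then select one realization. Deleting every bit that is determined by the history changes no decision and does not increase the load. We may therefore assume that a round has at most $2^{KL}$ bits.

Let $\eta=\epsilon/20$, and put

$$
\omega=(1-3\eta)\min\{1,D\},\qquad y_0=\min\{p/\sqrt n,\sqrt p\},\qquad p'=(1-\eta)p .
$$

The quantities $y_0$, $p/y_0$ and $ny_0/p$ are all at most $\sqrt{\delta_0}$. Set $q_0=\omega y_0$ and $q=q_0+p'$. Fix $\lfloor(1-\omega)y_0L\rfloor$ labels that equal one in the target and in all masks. Call the other $L'$ labels *free*.

*One round.* All expectations in this part are conditional on the past. Let the *prior* make all free entries of all masks independent Bernoulli variables with mean $q$. Run the protocol on provisional masks drawn from the prior, and retain only the transcript.

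The mask tuples that produce this transcript form a product set $\mathcal A_1\times\dots\times\mathcal A_K$. Let $R_k=\mathbb E[-\ln\Pr(\mathcal A_k)]/L$, where $\Pr$ denotes the prior. The transcripts form a prefix-free code, and $L\sum_kR_k$ is their entropy. Hence

$$
\sum_kR_k\le\mathbb E[B]\ln2. \tag{20}
$$

Now draw independent uniform variables $\xi_l\in[0,1]$, independently of the transcript. For the free labels, in order, set

$$
Y_l=\mathbf 1\{\xi_l\le q_0\},\qquad U_{k,l}=\mathbf 1\{\xi_l\le x_{k,l}\}.
$$

Here $x_{k,l}$ is the prior probability that entry $l$ of mask $k$ equals one, given $\mathcal A_k$ and the earlier entries of $U_k$. Then $U_k\in\mathcal A_k$, so these masks reproduce the transcript. Each $U_k$ has the prior as its marginal law, and $Y$ is independent of the transcript. In the exponentially unlikely event that $Y$ is all ones, change one of its entries; this affects only the $o(1)$ terms below.

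Let $\mathrm{kl}$ denote binary relative entropy. For $x\le q$ we have $\mathrm{kl}(x\|q)\ge(q-x)^2/(2q)$. Thus, for all $x\in[0,1]$,

$$
(q_0-x)_+\le\frac{(q-x)_+^2}{4p'}\le\frac q{2p'}\,\mathrm{kl}(x\|q).
$$

By the chain rule, $\sum_l\mathbb E\,\mathrm{kl}(x_{k,l}\|q)=LR_k$. Label $l$ is missed by sensor $k$ with probability $\mathbb E(q_0-x_{k,l})_+$. With $F_k^\pm$ as in Appendix B, it follows that

$$
\mathbb EF_k^-\le\frac{qR_k}{2p'},\qquad\mathbb EF_k^+\le\mathbb EF_k^-+p'. \tag{21}
$$

As $L\to\infty$, the density $\langle Y\rangle$ concentrates at a value $y_*\in[y_0(1-y_0),y_0]$. Hence $\mathbb EN_k=\mathbb EF_k^-/y_*+o(1)$ and $\mathbb EP_k=\mathbb EF_k^+/(1-y_*)+o(1)$, uniformly over protocols.

Let $\nu$ be the fraction of free labels that $V$ sets to one, and let $\omega'=\omega(1-y_0)$. Since $V$ is independent of $Y$, we have $\mathbb EN\ge\omega'(1-\mathbb E\nu)-o(1)$ and $\mathbb EP=\mathbb E\nu+o(1)$. Therefore

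$$
\mathbb E[N+\omega'P]\ge\omega'-o(1). \tag{22}
$$

*Selecting a sequence.* Apply this construction in every round. By Azuma's inequality, for large $T$ there is a realization on which the time averages of $B^t$, $N^t+\omega'P^t$, and all $N_k^t$ and $P_k^t$ are arbitrarily close to the averages of their conditional means.

Admissibility and (20) then give a sensor $k$ whose time-averaged $R_k$ is at most $C\ln2/K+o(1)=2np/D+o(1)$. By (21), for small $\delta_0$ and large $L$ and $T$,

$$
\bar N_k\le\frac{q\,n}{(1-\eta)Dy_*}+o(1)\le(1-\eta)n+o(1)\le n .
$$

The middle inequality uses $q/y_*\le\omega(1+\eta)$ and $\omega\le(1-3\eta)D$. The same bounds give

$$
\bar P_k\le\frac{p'+ny_0}{1-y_0}+o(1)\le p .
$$

So the sequence is informative. By (22), $\bar N\ge\omega'(1-\bar P)-o(1)$, which implies (10). Complementing all masks and targets, and exchanging $n$ with $p$, proves the second statement. ∎

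### E. Proof of Theorem 3

*Lower bounds.* Inequality (10) gives $\bar N+\bar P\ge\min\{1,D\}-\epsilon$. If $\bar N\le\alpha$, it also gives $\bar P\ge1-(\alpha+\epsilon)/\min\{1,D\}$. Its mirrored form gives $\bar P\ge(1-\alpha)\min\{1,D\}-\epsilon$. Letting $\epsilon\to0$ proves all the lower bounds.

*Upper bounds.* Fix a small $\eta>0$. Run SCF with capacity parameter $C'=(1-\eta)C$, so that its error parameter is $D'=D/(1-\eta)$. Take $\epsilon$ small enough that $(1+2\epsilon)(1-\eta)<1$ and that Theorem 1 applies.

Add a guard that acts before each round. If the round could push the total load above $CT$, all sensors fall silent and the server outputs the all-ones mask for the remaining rounds. For $\Phi(\alpha)$, the guard also acts if the round could push the total FNR above $\alpha T$. The required constraints then hold on every sequence.

On an informative sequence, some sensor has $\sum_{t\le T}e_k^t\le T$. Apply (9) to each prefix of the sequence. Until the guard acts, the total load is at most $C'(1+2\epsilon)T+O(\sqrt T)$, and the total of $N^t+P^t$ is at most $D'(1+2\epsilon)T+O(\sqrt T)$. The cost of one round is bounded independently of $T$.

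For large $T$, the capacity guard therefore never acts on an informative sequence. If $d<\alpha$ and $\eta,\epsilon$ are small, neither does the FNR guard. Letting $\epsilon,\eta\to0$ gives $\limsup\mathcal E\le d$ and, for $d<\alpha$, $\limsup\Phi(\alpha)\le d$.

Finally, a silent protocol can output all zeros in $\lfloor\alpha T\rfloor$ rounds and all ones in the others. This gives $\mathcal E\le1$ and $\Phi(\alpha)\le1-\alpha$. ∎
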